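# Diffusion Models Learn Curved Manifolds at the Sample Cost of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

On a union of $K$ orthogonal $d$-dimensional subspaces, diffusion training is known to succeed once the number of samples reaches about $Kd$. For curved manifolds, the standard guarantees need exponentially many samples in $d$. We show that at fixed relative Wasserstein error, curvature does not force this cost. If the data come from $K$ Lipschitz generators with a linear last layer of width $m$, then minimizers of the diffusion loss learn the distribution from $O(K(m+h/d))$ samples, where $h$ is the metric entropy of the earlier layers. The bound is independent of the ambient dimension, needs no separation between components, and tolerates adversarial noise of constant relative size. Networks of bounded depth and width $O(d)$ therefore need $O(Kd)$ samples. Manifolds of degree $j$ have a phase transition at $N\asymp K\binom{d+j}{j}$, the cost of finding their linear span. For arbitrary Lipschitz generators, we determine the minimax risk up to absolute constants for all $K(d+1)\le N\le K2^d$. At $N=Kd^\alpha$, the relative squared error is of order $1/\alpha$.

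## 1 Introduction

Diffusion models generate new images after training on far fewer samples than worst-case theory requires. Anonymous (2024) explain this with a mixture of low-rank Gaussians (MoLRG). For a denoiser matched to that model, they show that training reduces to subspace clustering, and that recovery becomes possible at $d$ samples per subspace.

They introduce subspaces as local approximations to the curved manifolds on which images are believed to lie. For such manifolds, however, the usual error rates have the form $N^{-O(1/d)}$. These rates say nothing until $N$ is exponential in the *intrinsic* dimension, which has been estimated at about 40 for ImageNet (Pope et al., 2021). This leaves a basic question.

*Is the small sample complexity an accident of flatness, or can a curved manifold be learned as cheaply as a subspace?*

We show that it can, provided the manifold is compared with the subspace that it spans. We keep the Gaussian latent variables, hard routing and model-matched denoisers of the MoLRG paper, and replace its linear maps by nonlinear Lipschitz maps. As in that paper, we study global minimizers. Our target is squared Wasserstein error $\varepsilon d$, an $\varepsilon$ fraction of the variance of one flat component.

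### 1.1 Our Contributions

- **A sample bound for diffusion training on curved manifolds.** The last layer of a generator costs its width, and the earlier layers cost their entropy divided by $d$ (Theorem 1). The linear law $N=O(Kd)$ thus extends to multilayer generators (Corollary 1).
- **A phase transition at every degree.** Order $K\binom{d+j}{j}$ samples are sufficient and necessary for manifolds of degree $j$ (Theorem 2). The MoLRG transition corresponds to $j=1$.
- **The learning curve below exponential sample size.** We find the minimax rate over all mixtures of Lipschitz generators (Theorem 3). Polynomially many samples in $d$ suffice even when the latent dimension is arbitrary and only the support is $d$-dimensional (Theorem 4).

None of these results assumes a density or a Lipschitz score. Appendix A compares them with earlier work.

**Notation.** Let $\gamma=\mathcal N(0,I_d)$, and let $\gamma_A$ be $\gamma$ conditioned on $A$. We write $G_\#\mu$ for a pushforward, $\mu(f)$ for an integral, and $W_2$ for the quadratic Wasserstein distance. The centered balls of radius $2\sqrt d$ in $\mathbb R^d$ and $\mathbb R^n$ are $B$ and $\mathcal X$. We set $M_j=\binom{d+j}{j}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge10$ and $K\le e^d$.

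## 2 Problem Setup

### 2.1 Preliminaries on the Diffusion Loss

Let $Z\sim\mathcal N(0,I_n)$. For a law $q$ on $\mathbb R^n$, put $q_s=q*\mathcal N(0,sI_n)$. Its denoiser at noise variance $s$ is $x_q(y,s)=\mathbb E[w\mid w+\sqrt sZ=y]$, where $w\sim q$. The loss of this denoiser on a sample $x$ is

$$
\ell(q;x)=\frac\tau2\int_\tau^\infty \mathbb E\,\|x_q(x+\sqrt sZ,s)-x\|^2\,\frac{ds}{s^2}. \tag{1}
$$

This is the usual denoising loss with likelihood weighting and smallest noise variance $\tau$.

### 2.2 A Curved Low-Dimensional Data Model

**Definition 1.** A *generator* is a 1-Lipschitz map $G:\mathbb R^d\to\mathbb R^n$ with $\|G\|\le\sqrt d$ everywhere. A *mixture of $K$ generators* is a law $p=\sum_{k=1}^K\pi_k(G_k)_\#\gamma$ with arbitrary weights $\pi$.

If $U$ has orthonormal columns, clipping $z\mapsto Uz$ at radius $\sqrt d$ gives a generator whose law is within $W_2$ distance $\sqrt2$ of $\mathcal N(0,UU^T)$. Definition 1 also allows curved, intersecting and self-intersecting components.

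For the models that we fit, it is useful to allow a restricted domain and some slack. Fix a *resolution* $\eta\in[d^{-1/2},1/2]$ and put $r=\eta\sqrt d\ge1$.

**Definition 2.** A *chart* is a measurable map $G:A\to\mathcal X$, where $A\subseteq B$ and $\gamma(A)\ge1/2$, such that
$$\|G(z)-G(z')\|\le\|z-z'\|+r\qquad\text{for all }z,z'\in A.$$
Its law is $q_G=G_\#\gamma_A$. A class $\mathcal G$ of charts has *width* $m\ge1$ and *entropy* $h$ if there is a set $\Phi$ of at most $e^h$ feature maps $\phi:A_\phi\to\mathbb R^m$ with the following property. For each $G\in\mathcal G$ there are $\phi\in\Phi$ and $W\in\mathbb R^{n\times m}$ such that $G$ has domain $A_\phi$ and $\sup_z\|G(z)-W\phi(z)\|\le r$.

The last layer $W$ is not counted in $h$. Given $G_1^\star,\dots,G_K^\star\in\mathcal G$ with domains $A_k$, we observe

$$
x_i=G^\star_{k_i}(z_i)+e_i,\qquad k_i\sim\pi,\quad z_i\sim\gamma_{A_{k_i}},\qquad \mathbb E\,\frac1N\sum_{i=1}^N\|e_i\|^2\le r^2. \tag{2}
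$$

The pairs $(k_i,z_i)$ are independent and unobserved. The errors $e_i$ may depend on all of them in any way. The target is $p=\sum_k\pi_kq_{G_k^\star}$.

## 3 Main Results

### 3.1 A Nonlinear Network Parameterization

The network has $K$ experts, each of which is the denoiser of a chart. Every training sample is routed to the expert that denoises it best:

$$
\min_{G_1,\dots,G_K\in\mathcal G}\ \frac1N\sum_{i=1}^N\min_{k\in[K]}\ell(q_{G_k};x_i). \tag{3}
$$

Let $(\hat G_k)$ be any solution whose value is within $\eta d$ of the infimum, and let $\omega_k$ be the fraction of samples routed to expert $k$. The learned distribution is $\hat p=\sum_k\omega_kq_{\hat G_k}$.

For a flat expert $q=\mathcal N(0,UU^T)$, the loss (1) equals $\frac12\|x\|^2-\frac{1}{2(1+\tau)}\|U^Tx\|^2$ plus a constant. With flat experts, (3) therefore has the routing rule and the subspace clustering objective of Anonymous (2024).

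### 3.2 From Subspaces to Generators of Bounded Width

**Theorem 1.** *Let $\mathcal G$ have width $m$ and entropy $h$, let the samples follow (2), and take $\tau=\sqrt\eta$. If*

$$
N\ge\eta^{-7}K\Big(m+\frac hd\Big), \tag{4}
$$

*then, for every ambient dimension $n$,*

$$
\mathbb E\,W_2^2(\hat p,p)\le C\big(\sqrt\eta\,\log(1/\eta)\,d+\log K\big).
$$

**Corollary 1.** *Fix $D,\Lambda\ge1$ and $\varepsilon\in(0,1)$. Consider networks $G(z)=Wy_D$ on $B$, where $y_0=z$ and $y_t=\sigma(W_ty_{t-1}+b_t)$. Suppose that $\sigma$ is a fixed 1-Lipschitz activation with $\sigma(0)=0$, the hidden widths are fixed and at most $\Lambda d$, all matrices have operator norm at most $\Lambda$, and $\|b_t\|\le\Lambda\sqrt d$. Let $\mathcal G$ consist of those networks that are charts at resolution $\eta=c\varepsilon^3$. If $d\ge\eta^{-2}$, $\log K\le c\varepsilon d$ and $N\ge C(D,\Lambda,\varepsilon)Kd$, then $\mathbb E\,W_2^2(\hat p,p)\le\varepsilon d$.*

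**Remark 1.** The proofs are in Appendix B. A last layer has $nm$ parameters but costs only $m$ samples, for two reasons.

- *The loss sees only distances.* Distances on a $d$-dimensional manifold survive a projection to $O(d)$ dimensions, so only $O(dm)$ parameters are visible.
- *Each sample is worth $d$ observations.* Within a component, the loss has scale $d$ and fluctuations of order $\sqrt d$.

The noise may have size $\eta\sqrt d$ for every $N$. The MoLRG theorem for mixtures assumes $\|e_i\|\lesssim\sqrt{d/N}$, although it also gives exact recovery without noise, which we do not claim.

### 3.3 From One Phase Transition to Infinitely Many

Mean-square approximation by features is enough to apply Theorem 1, even when the features are not Lipschitz.

**Proposition 1.** *Let $V\subset L^2(\gamma)$ have dimension $m$, let $\Pi_V$ be the coordinatewise orthogonal projection onto $V$, and let $d^{-1/2}\le a\le1/14$. There is a class $\mathcal G(V,a)$ of charts at resolution $\eta=7a$, of width $m$ and entropy at most $Ca^{-5}md$, with the following property. For every generator $G$ with $\|G-\Pi_VG\|_{L^2(\gamma)}\le a\sqrt d$, some $H\in\mathcal G(V,a)$ satisfies $W_2(G_\#\gamma,q_H)\le4a\sqrt d$.*

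Let $V_j$ be the space of polynomials of degree at most $j$, so that $\dim V_j=M_j$. We say that a generator has *degree $j$ at tolerance $a$* if $\|G-\Pi_{V_j}G\|_{L^2(\gamma)}\le a\sqrt d$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $a=c\varepsilon^3$. Consider $N$ independent samples from a mixture $p$ of $K$ generators of degree $j\ge1$ at tolerance $a$.*

*(i) Suppose that $d\ge a^{-2}$, $\log K\le c\varepsilon d$ and $N\ge(2/\varepsilon)^CKM_j$. Then Problem (3) over $\mathcal G(V_j,a)$, with $\tau=\sqrt{7a}$, gives $\mathbb E\,W_2^2(\hat p,p)\le\varepsilon d$.*

*(ii) Fix $j$ and $\varepsilon$, let $d\to\infty$, and suppose that $n\ge dKM_j$. For every estimator $\hat p$, there is such a mixture with*
$$
\mathbb E\,W_2^2(\hat p,p)\ge\Big(1-\frac N{KM_j}-o(1)\Big)\frac dj .
$$

**Remark 2.** The proofs are in Appendix C. For fixed $j$ and $\varepsilon<1/j$, the two parts locate the transition at $N\asymp Kd^j$, with no logarithmic gap. The only obstruction used in (ii) is that the samples have not yet spanned the data. By (i), a constant factor more samples also reveal the curved distribution inside that span, although each component still has up to $M_j^2$ coefficients there.

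### 3.4 From Polynomial Manifolds to Arbitrary Lipschitz Manifolds

Every generator has low degree at a suitable tolerance, because its Hermite expansion gives

$$
\|G-\Pi_{V_j}G\|_{L^2(\gamma)}^2\le\frac{\mathbb E\|\nabla G\|_F^2}{j+1}\le\frac d{j+1}. \tag{5}
$$

So, under the conditions on $d$ and $K$ in Theorem 2(i), diffusion training learns *every* mixture of $K$ generators from $Kd^{\mathrm{poly}(1/\varepsilon)}$ samples. A second estimator gives the optimal exponent.

**Theorem 3.** *Let $K(d+1)\le N\le K2^d$, and let $j$ be the largest integer with $KM_j\le N$. With $p$ ranging over all mixtures of $K$ generators in $\mathbb R^n$,*
$$
c\,\frac dj\ \le\ \sup_n\ \inf_{\hat p}\ \sup_p\ \mathbb E\,W_2^2(\hat p,p)\ \le\ C\,\frac dj .
$$
*In particular, for $N=Kd^\alpha$ with fixed $\alpha>1$ and large $d$, the minimax risk is of order $d/\alpha$.*

The noise-to-image map of a diffusion model has a high-dimensional input. The last result covers this situation.

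**Theorem 4.** *Let $p=\sum_k\pi_k(F_k)_\#\mathcal N(0,I_L)$, where $L$ is arbitrary and each $F_k:\mathbb R^L\to\mathbb R^n$ is 1-Lipschitz with $\|F_k\|\le\sqrt d$. Suppose that for every $\eta\le1/2$, the range of each $F_k$ can be covered by $(3/\eta)^d$ balls of radius $\eta\sqrt d$. If $\varepsilon\in(0,1)$, $d\ge C\varepsilon^{-2}$ and $N\ge Kd^{C\varepsilon^{-4}}$, then some estimator achieves $\mathbb E\,W_2^2(\hat p,p)\le\varepsilon d$ for all such $p$.*

**Remark 3.** The proofs are in Appendix D. Memorization cannot achieve these bounds. By the Gaussian rate–distortion formula, any law on $N$ points has squared distance at least $dN^{-2/d}$ from $\gamma$. For $K=1$ and $N=2^d$ this is $d/4$, whereas the minimax risk in Theorem 3 is of order 1.

## 4 Conclusion & Discussion

Diffusion training with hard routing learns unions of curved manifolds at a cost set by the width of their generators. The known transition for subspaces is the first of a sequence of transitions at $Kd,Kd^2,Kd^3,\dots$

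Three limitations remain. First, our results are statistical: we give no efficient algorithm for (3), and the classes in Proposition 1 are not explicit. Second, for generators with Lipschitz constant $\Lambda$, errors are relative to $\Lambda^2d$, which can far exceed the variance of the data. Third, we do not know whether (3) itself attains the rate of Theorem 3.

# Supplementary Material

Appendix A discusses earlier work, and Appendices B–D contain the proofs. The standard facts (F1)–(F7) used below are stated in Appendix E.

## A Related Works and Discussions

**Rates in the intrinsic dimension.** Bounds of the form $N^{-O(1/d)}$ are known for smooth generators (Schreuder et al., 2021), for diffusion models on low-dimensional data (Oko et al., 2023; Chakraborty et al., 2026; Zhang et al., 2026), and for unions of subspaces (Wu & Cai, 2026). They describe the limit $N\to\infty$ at fixed $d$. Theorem 3 treats the range before they become informative.

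**Polynomial sample sizes.** Bai et al. (2019) and Chen et al. (2023) give polynomial bounds for structured generators. The latter work also gives efficient algorithms for smoothed polynomial maps. Bizeul & Klartag (2025) obtain the rate $\log d/\log N$ for Lipschitz *regression* under Gaussian inputs, using the scalar form of (5). In our problem the inputs are unobserved.

The closest result is due to Baliga (2026). It concerns positive densities on $\mathbb R^d$ with bounded log-Hessian and uniformly bounded posterior covariance, for which squared Wasserstein error $d/j^3$ costs $M_j^{\Theta(1)}$ samples. That smoothness gives a faster rate than ours. Our results need neither hypothesis, cover mixtures on unknown curved manifolds in any ambient dimension, and identify the sample size at each degree up to a constant factor.

**Sources of techniques.** Narayanan & Mitter (2010) used random projections inside a generalization proof for $k$-means. We use that idea for the distance geometry of entire generators. Lemma 5(a) is a case of Verdú's (2010) identity, and Lemma 5(c) uses the interpolation of Chatterjee (2005). Proposition 2 follows the minimum-distance principle of Yatracos (1985). The random restriction in the proof of Theorem 4 comes from Ghazi et al. (2018).

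## B Proofs in Section 3.2

### B.1 Concentration on Charts

For each domain $A$, fix a maximal $r$-separated subset $\mathcal Z_A$. By (F2), $|\mathcal Z_A|\le(5/\eta)^d$. Every value of a chart $G$ on $A$ is within $2r$ of $G(\mathcal Z_A)$.

**Lemma 1.** *Let $G$ be a chart on $A$.*

*(a) There is a 2-Lipschitz map $\tilde G:\mathbb R^d\to\mathcal X$ with $\|\tilde G-G\|\le4r$ on $A$.*

*(b) Every law $\nu$ satisfies $W_2(\nu,q_G)\le\sqrt{2\,\mathrm{KL}(\nu\|q_G)}+4r$.*

*Proof.* (a) The map $G$ is 2-Lipschitz on $\mathcal Z_A$. Extend it by (F5) and project onto $\mathcal X$. Between a point of $A$ and its nearest net point, each of $G$ and $\tilde G$ moves by at most $2r$.

(b) Suppose that $\kappa=\mathrm{KL}(\nu\|q_G)$ is finite. Let $\tilde\nu$ have density $(d\nu/dq_G)\circ G$ with respect to $\gamma_A$. Then $G_\#\tilde\nu=\nu$ and $\mathrm{KL}(\tilde\nu\|\gamma)\le\kappa+\log2$. Applying (F1) to $\tilde\nu$ and to $\gamma_A$ gives $W_2(\tilde\nu,\gamma_A)\le\sqrt{2\kappa}+3$. Pushing forward by $G$ adds at most $r$, and $r\ge1$. ∎

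**Lemma 2.** *Let $u_1,\dots,u_N$ be independent draws from $\mu=\sum_k\pi_k\,\delta_k\otimes\gamma_{A_k}$, where each $\gamma(A_k)\ge1/2$. Let $\mathcal F$ be a finite set of functions on $[K]\times\mathbb R^d$ that are bounded by $Cd$ and $C\sqrt d$-Lipschitz in the second variable. Then*
$$
\mathbb E\max_{f\in\mathcal F}\Big|\frac1N\sum_if(u_i)-\mu(f)\Big|\le C\sqrt{\frac{d\log(2|\mathcal F|)}N}+Cd\sqrt{\frac KN}.
$$
*If (4) holds and $\log|\mathcal F|\le CK(h+\eta^{-3}md)$, the right side is at most $C\eta^2d$.*

*Proof.* Since $\gamma_{A_k}\le2\gamma$, (F1) shows that $f(k,\cdot)$, centered under $\gamma_{A_k}$, is $C\sqrt d$-subgaussian. Conditionally on the labels, the subgaussian maximal inequality gives the first term. The label frequencies $\hat\pi$ satisfy $\mathbb E\|\hat\pi-\pi\|_1\le\sqrt{K/N}$, which gives the second. The last claim follows by substitution. ∎

### B.2 Counting Distance Geometries

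Let $\phi:\mathcal Z\to\mathbb R^m$ and $S\subset\mathbb R^n$ satisfy $\log(|\mathcal Z|+|S|)\le Cd\log(1/\eta)$. For $W\in\mathbb R^{n\times m}$, consider the indexed points $(W\phi(z))_{z\in\mathcal Z}$ together with the points of $S$. Let $\Delta_W$ be the array of their pairwise distances, each truncated at $10\sqrt d$. Write $\|W\|_\phi=\max_z\|W\phi(z)\|$.

**Lemma 3.** *Each of the following sets can be partitioned into the stated number of classes, so that $\|\Delta_W-\Delta_{W'}\|_\infty\le r$ within each class.*

*(a) The set $\{\|W\|_\phi\le3\sqrt d\}$, into at most $\exp(C\eta^{-3}md)$ classes.*

*(b) The set $\{\|W\|_F\le\sqrt d\}$, into at most $\exp(C\eta^{-5}md)$ classes, provided $\max_z\|\phi(z)\|^2\le10m$.*

*Proof.* Take a maximal collection $W_1,\dots,W_M$ in the set whose arrays are pairwise more than $r/2$ apart. It is finite, because the arrays are bounded and finite-dimensional. Assigning each matrix to a nearest array gives the partition, so it remains to bound $M$.

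Let $\Pi$ be an $n'\times n$ matrix with independent $\mathcal N(0,1/n')$ entries, where $n'=\lceil C\eta^{-2}d\log(1/\eta)\rceil$. Call $\Pi$ *good* for $W_i$ if two conditions hold:

- it preserves, within a factor $1\pm\eta/100$, all distances among the points $W_i\phi(z)$, the points of $S$ and the origin;
- $\|\Pi W_i\|_F\le2\|W_i\|_F$.

By (F3) and Markov's inequality, this has probability at least $1/2$ for each $i$. Hence a single $\Pi$ is good for at least $M/2$ indices. Fix it.

For these indices, projection changes each truncated distance by at most $r/10$. Their projected arrays are thus more than $3r/10$ apart. The set $\Pi S$ is common to all of them, so the matrices $\Pi W_i\in\mathbb R^{n'\times m}$ are more than $r/8$ apart in $\|\cdot\|_\phi$.

In case (a), $\|\Pi W_i\|_\phi\le4\sqrt d$. Then (F2) gives $\log(M/2)\le n'm\log(1+64/\eta)\le C\eta^{-3}md$.

In case (b), $\|\Pi W_i\|_F\le2\sqrt d$. By (F1), a standard Gaussian $n'\times m$ matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\|_\phi\le C\sqrt m\,(\sqrt{n'}+\sqrt{\log|\mathcal Z|})\le C\sqrt{mn'}$. Then (F4) gives $\log(M/2)\le C\eta^{-2}mn'\le C\eta^{-5}md$. ∎

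**Lemma 4.** *Let $T\le2K$, and let $S\subset\mathcal X$ have at most $K(5/\eta)^d$ points. Then $\mathcal G^T$ can be partitioned into at most $\exp(CK(h+\eta^{-3}md))$ classes with the following property. Two tuples in a class have the same domains, and their distances $\|G_k(z)-G_l(z')\|$ and $\|G_k(z)-x\|$ agree within $Cr$, for all $k,l,z,z'$ and all $x\in S$.*

*Proof.* Fix an approximation $W\phi$ for each chart. First split the tuples according to their feature maps $\phi_1,\dots,\phi_T$, in at most $e^{Th}$ ways. Then apply Lemma 3(a) to $W=[W_1,\dots,W_T]$. Here $\mathcal Z$ is the disjoint union of the nets, and the feature of $(k,z)$ is the vector in $\mathbb R^{Tm}$ with $\phi_k(z)$ in block $k$ and zeros elsewhere. All points have norm at most $3\sqrt d$, so truncation has no effect. Finally, $G_k(z)$ is within $3r$ of $W_k\phi_k(\bar z)$, where $\bar z$ is the net point nearest to $z$. ∎

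### B.3 Properties of the Diffusion Loss

Let $I(\nu)$ be the mutual information between $X\sim\nu$ and $X+\sqrt\tau Z$.

**Lemma 5.** *Let $q$ and $\nu$ be supported in $\mathcal X$.*

*(a) For every $x\in\mathbb R^n$,*
$$
\ell(q;x)=-\tau\,\mathbb E\log\int\exp\Big(\frac{\langle Z,w\rangle}{\sqrt\tau}-\frac{\|x-w\|^2}{2\tau}\Big)q(dw)=\tau\,\mathrm{KL}(\mathcal N(x,\tau I)\,\|\,q_\tau). \tag{6}
$$
*Consequently, $\int\ell(q;x)\,\nu(dx)=\tau I(\nu)+\tau\,\mathrm{KL}(\nu_\tau\|q_\tau)$.*

*(b) On $\mathcal X$, the function $\ell(q;\cdot)$ is $4\sqrt d$-Lipschitz with values in $[0,8d]$. For $x\in\mathcal X$ and any $e$, we have $|\ell(q;x+e)-\ell(q;x)|\le4\sqrt d\|e\|+\|e\|^2/2$.*

*(c) Let $G,G'$ be charts on the same domain. Suppose that replacing $G$ by $G'$ changes every $\|G(z)-G(z')\|^2$ and every $\|G(z)-x\|^2$ by at most $\delta$. Then $|\ell(q_G;x)-\ell(q_{G'};x)|\le\delta$.*

*Proof.* (a) Let $\theta_t$ be a Brownian motion with drift $x$, and put $L_t=\int e^{\langle w,\theta_t\rangle-t\|w\|^2/2}q(dw)$. Itô's formula gives $d\log L_t=\langle v_t,d\theta_t\rangle-\frac12\|v_t\|^2dt$, where $v_t=x_q(\theta_t/t,1/t)$ is bounded. Therefore
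$$
\frac{\|x\|^2}{2\tau}-\mathbb E\log L_{1/\tau}=\frac12\int_0^{1/\tau}\mathbb E\|v_t-x\|^2dt .
$$
Substituting $s=1/t$ proves the first equality in (6). The second follows by writing out the Gaussian densities. The consequence is the chain rule for relative entropy.

(b) By (6) and Jensen's inequality, $0\le\ell(q;x)\le\frac12\int\|x-w\|^2q(dw)$. The other claims follow by bounding the change in $\frac12\|x-w\|^2$ uniformly over $w\in\mathcal X$.

(c) Changing the deterministic term of the exponent in (6) costs at most $\delta/2$. For the random term, take an independent copy $Z'$ of $Z$ and interpolate by
$$\tau^{-1/2}\big(\sqrt u\,\langle Z,G(z)\rangle+\sqrt{1-u}\,\langle Z',G'(z)\rangle\big),\qquad u\in[0,1].$$
By Gaussian integration by parts, the derivative in $u$ of the expected log-integral is
$$
\frac1{4\tau}\,\mathbb E\big[\|G(z)-G(z')\|^2-\|G'(z)-G'(z')\|^2\big].
$$
Here $z,z'$ are conditionally independent draws from the law proportional to the integrand. The random term therefore costs at most $\delta/4$. ∎

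The next lemma removes the smoothing at a cost that does not depend on $n$.

**Lemma 6.** *Suppose that a $\nu$-distributed point is almost surely within $2r$ of a fixed set of at most $K(5/\eta)^d$ points. If $G$ is a chart, $q=q_G$ and $\tau\le1$, then*
$$
W_2^2(\nu,q)\le C\big(\mathrm{KL}(\nu_\tau\|q_\tau)+\tau d\log(1/\eta)+r^2\big).
$$

*Proof.* Put $\kappa=\mathrm{KL}(\nu_\tau\|q_\tau)$. Draw $X\sim\nu$ and set $Y=X+\sqrt\tau Z$. Draw $X'$ from the posterior given $Y$ under the prior $q$, and define $Z'$ by $Y=X'+\sqrt\tau Z'$. The law of $(X',Z')$ has relative entropy $\kappa$ with respect to $q\otimes\mathcal N(0,I_n)$. By Lemma 1(b), the law of $X'$ is within $\sqrt{2\kappa}+4r$ of $q$. It remains to bound $\|X-X'\|$.

Let $S$ be the union of the given set and $G(\mathcal Z_A)$. Define
$$
\Psi(v)=\max_{b\ne b'\in S}\frac{|\langle v,b-b'\rangle|}{\|b-b'\|},
$$
with $\Psi=0$ if $|S|=1$. Let $b$ be a point of $S$ nearest to $Y$, and let $\bar X\in S$ be within $2r$ of $X$. From $\|Y-b\|\le\|Y-\bar X\|$ we get $\|b-\bar X\|^2\le2\langle Y-\bar X,b-\bar X\rangle$. Hence $\|b-X\|\le6r+2\sqrt\tau\,\Psi(Z)$. The same argument applies to $X'$ with the same $b$, so
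$$
\|X-X'\|\le12r+2\sqrt\tau\,(\Psi(Z)+\Psi(Z')).
$$
We have $\mathbb Ee^{\Psi(Z)^2/4}\le\sqrt2|S|^2$. The variational formula for relative entropy then bounds both $\mathbb E\Psi(Z)^2$ and $\mathbb E\Psi(Z')^2$ by $4\kappa+4\log(\sqrt2|S|^2)$. Since $\log|S|\le Cd\log(1/\eta)$, the claim follows. ∎

### B.4 Proof of Theorem 1

**Step 1: uniform convergence.** For $\mathbf G\in\mathcal G^K$ and $\beta\in[0,8d]^K$, define
$$
f_{\mathbf G,\beta}(x)=\min_k\,[\ell(q_{G_k};x)-\beta_k],\qquad
\Xi=\sup_{\mathbf G,\beta}\Big|\frac1N\sum_if_{\mathbf G,\beta}(x_i)-p(f_{\mathbf G,\beta})\Big| .
$$
We claim that $\mathbb E\,\Xi\le C\eta d$. By Lemma 5(b), deleting the errors $e_i$ changes $\Xi$ by at most $5\eta d$ in expectation.

Apply Lemma 4 with $S=\bigcup_kG_k^\star(\mathcal Z_{A_k})$. Every noiseless sample is within $2r$ of $S$. Within a class, the squared distances in Lemma 5(c) therefore vary by at most $Cr\sqrt d=C\eta d$. Choose one tuple from each class, and round $\beta$ to a grid of spacing $\eta d$. This gives at most $\exp(CK(h+\eta^{-3}md))$ functions that approximate every $f_{\mathbf G,\beta}$ within $C\eta d$ on the ranges of the $G_k^\star$.

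Compose these functions with the maps $\tilde G_k^\star$ of Lemma 1(a), at a further cost of $C\eta d$. Lemma 2 now proves the claim.

**Step 2: transferring the clustering to the population.** Write $\hat q_k=q_{\hat G_k}$, and let $\hat L$ be the value of (3) at $\hat{\mathbf G}$. By (F6), there are $\beta\in[0,8d]^K$ and a coupling of $X\sim p$ with $J\sim\omega$ such that
$$
\mathbb E_{X,J}\,\ell(\hat q_J;X)=p(f_{\hat{\mathbf G},\beta})+\langle\omega,\beta\rangle .
$$
If $x_i$ is routed to expert $k$, then $f_{\hat{\mathbf G},\beta}(x_i)\le\ell(\hat q_k;x_i)-\beta_k$. Averaging over $i$ shows that the right side is at most $\hat L+\Xi$. Near-optimality and Lemma 5(a) give
$$
\hat L\le p(f_{\mathbf G^\star,0})+\Xi+\eta d\le\tau\sum_k\pi_kI(q_{G_k^\star})+\Xi+\eta d .
$$
For $\omega_k>0$, let $\nu_k$ be the law of $X$ given $J=k$. Using Lemma 5(a) again,
$$
\sum_k\omega_k\big[I(\nu_k)+\mathrm{KL}((\nu_k)_\tau\|(\hat q_k)_\tau)\big]\le\sum_k\pi_kI(q_{G_k^\star})+\frac{2\Xi+\eta d}\tau. \tag{7}
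$$

**Step 3: cancelling the information terms.** Let $Y=X+\sqrt\tau Z$. For any label $J\in[K]$ with $(X,J)$ independent of $Z$,
$$I(X;Y\mid J)=I(p)-I(J;Y)\in[I(p)-\log K,\ I(p)].$$
Apply this to the coupling of Step 2 and to the true labels. Then (7) gives
$$
\sum_k\omega_k\,\mathrm{KL}((\nu_k)_\tau\|(\hat q_k)_\tau)\le\log K+(2\Xi+\eta d)/\tau .
$$
Since $p=\sum_k\omega_k\nu_k$, we have $W_2^2(p,\hat p)\le\sum_k\omega_kW_2^2(\nu_k,\hat q_k)$. Lemma 6 applies to each $\nu_k$, and therefore
$$
\mathbb E\,W_2^2(p,\hat p)\le C\big(\log K+\eta d/\tau+\tau d\log(1/\eta)+\eta^2d\big).
$$
Setting $\tau=\sqrt\eta$ completes the proof. ∎

### B.5 Proof of Corollary 1

On $B$, every hidden layer has norm at most $C(D,\Lambda)\sqrt d$. Perturb each $W_t$ by at most $\zeta\le1$ in operator norm and each $b_t$ by at most $\zeta\sqrt d$. By induction over the layers, the output moves by at most $C(D,\Lambda)\zeta\sqrt d$. Take $\zeta=\eta/C(D,\Lambda)$ and cover the hidden parameters using (F2). This gives width $m\le\Lambda d$ and entropy $h\le C(D,\Lambda,\eta)d^2$, and Theorem 1 applies. ∎

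## C Proofs in Section 3.3

### C.1 Proof of Proposition 1

The projection $\Pi_VG$ is nearly Lipschitz on a large set, but that set depends on $G$. We show that a short list of sets serves every $G$.

Put $t=a\sqrt d\ge1$, and let $\phi$ be the vector of an orthonormal basis of $V$. Partition $B$ into at most $(C/a)^d$ cells of diameter at most $t$, and discard the null cells. Let a bar denote the $\gamma$-average over each cell. Let $B_0$ be the union of the cells on which $\|\bar\phi\|^2\le10m$. Chebyshev's inequality gives $\gamma(B^c)\le1/40$, and Markov's inequality gives $\gamma(B\setminus B_0)\le1/10$.

Call a generator *admissible* if it satisfies the hypothesis of the proposition. For admissible $G$, write $\Pi_VG=W_G\phi$, so that $\|W_G\|_F\le\sqrt d$. Jensen's inequality and the Lipschitz property give
$$
\int_B\|\bar G-W_G\bar\phi\|^2d\gamma\le t^2,\qquad\|G-\bar G\|\le t\ \text{ on each cell}. \tag{8}
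$$
Let $A_G$ be the union of the cells of $B_0$ on which $\|\bar G-W_G\bar\phi\|\le2t$. Then $\gamma(A_G)\ge1-\frac1{40}-\frac1{10}-\frac14>\frac12$. On $A_G$ we have
$$
\|W_G\bar\phi(z)\|\le\sqrt d+3t,\qquad\|W_G\bar\phi(z)-W_G\bar\phi(z')\|\le\|z-z'\|+6t. \tag{9}
$$

Apply Lemma 3(b) at resolution $a$, with $\mathcal Z$ the set of cells of $B_0$, features $\bar\phi$, and $S=\{0\}$. In each class that contains the matrix of some admissible generator, choose one such generator $G_0$ and set $A=A_{G_0}$.

For any $W$ in that class, the bounds (9) hold on $A$ with an additional $t$. Truncation does not interfere, because $4\sqrt d+7t<10\sqrt d$. So $W\bar\phi|_A$ is a chart at resolution $7a$. Let $\mathcal G(V,a)$ consist of all these charts. It has one feature map $\bar\phi|_A$ per class, which gives the stated width and entropy.

Finally, for admissible $G$, take $H=W_G\bar\phi|_A$, where $A$ is the set chosen for the class of $W_G$. By (F1) and (8),
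$$
W_2(G_\#\gamma,q_H)\le W_2(\gamma,\gamma_A)+\|G-H\|_{L^2(\gamma_A)}\le\sqrt{2\log2}+t+\sqrt2\,t\le4t.\qquad∎
$$

### C.2 The Cost of an Unknown Span

**Lemma 7.** *Let $X^\circ\sim p^\circ$ on $\mathbb R^M$ satisfy $\mathbb E[X^\circ X^{\circ T}]=(\rho/M)I$, and let $N<M\le n$. For every estimator based on $N$ samples, some linear isometry $U:\mathbb R^M\to\mathbb R^n$ satisfies*
$$
\mathbb E\,W_2^2(\hat p,U_\#p^\circ)\ge\rho\,(1-N/M)(1-M/n).
$$

*Proof.* Draw $U$ uniformly and write $x_i=Ux_i^\circ$. Condition on all $x_i^\circ$, all $x_i$ and the randomness of the estimator. Let $E$ be the span of the $x_i^\circ$, of dimension $N'\le N$. Then $U(E^\perp)$ is a uniform subspace of dimension $M-N'$ in $(UE)^\perp$.

We may assume that $Y\sim\hat p$ has a finite second moment. Let $b$ and $b'$ be the $L^2$ norms of its projections onto $(UE)^\perp$ and $U(E^\perp)$, respectively. Then $b$ is fixed by the conditioning, and $\mathbb Eb'\le b\sqrt{M/n}$. Put $v^2=\rho(1-N'/M)$. Projecting any coupling onto $(UE)^\perp$ gives $W_2^2\ge v^2+b^2-2vb'$. The expectation of the right side is at least $v^2(1-M/n)$, whatever the value of $b$. ∎

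We now construct the hard generators. Let $H_j=\binom{d+j-2}{j}+\binom{d+j-3}{j-1}$ be the dimension of the space of spherical harmonics of degree $j$. Let $\mathcal Y:S^{d-1}\to\mathbb R^{H_j}$ list an orthonormal basis of this space, divided by $\sqrt{H_j}$. By rotation invariance and the eigenvalue equation, $\|\mathcal Y\|=1$, and $\mathcal Y$ multiplies squared lengths of tangent vectors by
$$\lambda_j=\frac{j(j+d-2)}{d-1}\ge1.$$
Define
$$
G^{(j)}(z)=\lambda_j^{-1/2}\min(\|z\|,\sqrt d)\ \mathcal Y(z/\|z\|),\qquad G^{(j)}(0)=0 .
$$
Its radial and tangential derivatives have orthogonal ranges and norms at most 1, so it is a generator. Its second moment matrix is isotropic, with trace $\mathbb E\min(\|z\|^2,d)/\lambda_j\ge(d-\sqrt d)/\lambda_j$.

Place $K$ copies of $G^{(j)}$ in orthogonal subspaces, with equal weights. For $n\ge KH_j$, Lemma 7 bounds the minimax risk from below by
$$
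\frac{d-\sqrt d}{\lambda_j}\Big(1-\frac N{KH_j}\Big)\Big(1-\frac{KH_j}n\Big). \tag{10}
$$

### C.3 Proof of Theorem 2

(i) By Proposition 1, each component can be coupled with the law of a chart in $\mathcal G(V_j,a)$ at mean squared distance at most $16a^2d\le r^2$. The samples therefore have the form (2), with a target that is within $r$ of $p$. Condition (4) holds once $N\ge Ca^{-12}KM_j$. Theorem 1 and the triangle inequality give the claim.

(ii) The map $\lambda_j^{-1/2}d^{-(j-1)/2}\|z\|^j\,\mathcal Y(z/\|z\|)$ is a polynomial of degree $j$. Since $\|z\|/\sqrt d\to1$ in every $L^q$ with $q<\infty$, its $L^2$ distance from $G^{(j)}$ is $o(\sqrt d)$. So for large $d$, the generator $G^{(j)}$ has degree $j$ at tolerance $a$. Now apply (10), using $\lambda_j\to j$, $H_j/M_j\to1$ and $KH_j/n\le1/d$. ∎

## D Proofs in Section 3.4

### D.1 An Estimator with Error at the Noise Level

**Proposition 2.** *Under (2) and (4), some estimator satisfies $\mathbb E\,W_2^2(\hat p,p)\le Cr^2$.*

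*Proof.* A *model* consists of $K$ charts in $\mathcal G$ and a weight vector $\omega$. It has a latent law $\mu=\sum_k\omega_k\,\delta_k\otimes\gamma_{A_k}$ and a map $G(k,z)=G_k(z)$.

**The tests.** Partition the ordered pairs of models using Lemma 4 with $T=2K$. Refine the partition so that each weight vector varies by at most $\eta^2$ in $\ell_1$ within a class. There are still at most $\exp(CK(h+\eta^{-3}md))$ classes.

From each class choose a pair, with latent laws $\mu_1,\mu_2$. Let $\tilde G_1,\tilde G_2$ be the Lipschitz versions of its two maps, given by Lemma 1(a). Take optimal potentials from (F6) for the two pushforward laws, and compose them with these maps. This gives functions $f,g$ on $[K]\times\mathbb R^d$ with
$$
f(u)+g(u')\le\|\tilde G_1(u)-\tilde G_2(u')\|^2,\qquad \mu_1(f)+\mu_2(g)=W_2^2(\tilde G_{1\#}\mu_1,\tilde G_{2\#}\mu_2). \tag{11}
$$
They are bounded by $Cd$ and are $C\sqrt d$-Lipschitz in $z$. Let $\mathcal F$ collect these functions over all classes. It does not depend on the data.

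**The estimator.** Choose a model $(G,\mu)$ and points $u_1,\dots,u_N$ in the domain of $G$ that minimize, to within $r^2$,
$$
R=\frac1N\sum_i\|x_i-G(u_i)\|^2+\max_{f\in\mathcal F}\Big|\frac1N\sum_if(u_i)-\mu(f)\Big| .
$$
Mark the chosen objects with hats, and output $\hat p=\hat G_\#\hat\mu$. Let $R^\star$ be the value at the true model and the true latent points $u_i^\star$. Lemma 2 gives $\mathbb ER^\star\le Cr^2$, and $\hat R\le R^\star+r^2$.

**The error.** Let $f,g$ be the tests of the class containing the pair (true model, fitted model). Changing a weight vector by $\eta^2$ in $\ell_1$ moves a law on $\mathcal X$ by at most $Cr$ in $W_2$, and changes the integrals of $f$ and $g$ by at most $Cr^2$. On the common domains, $\|G^\star(u)-\hat G(u')\|$ and $\|\tilde G_1(u)-\tilde G_2(u')\|$ differ by at most $Cr$. Every coupling of pushforward laws lifts to a coupling of the latent laws. Hence (11) gives
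$$
\begin{aligned}
W_2^2(p,\hat p)&\le2[\mu_1(f)+\mu_2(g)]+Cr^2\\
&\le\frac2N\sum_i[f(u_i^\star)+g(\hat u_i)]+2(R^\star+\hat R)+Cr^2\\
&\le\frac4N\sum_i\|G^\star(u_i^\star)-\hat G(\hat u_i)\|^2+2(R^\star+\hat R)+Cr^2\\
&\le10(R^\star+\hat R)+Cr^2 .
\end{aligned}
$$
Taking expectations completes the proof. ∎

### D.2 Proof of Theorem 3

The assumptions give $1\le j\le d$. Recall that $M_i/M_{i-1}=(d+i)/i$.

**Upper bound.** If $j$ is below a large absolute constant, output $\delta_0$, whose risk is at most $d$. Otherwise put $j'=\lfloor j/2\rfloor$ and $a=(j'+1)^{-1/2}$, which lies in $[d^{-1/2},1/14]$. By (5), Proposition 1 applies to every generator with $V=V_{j'}$. Moreover,
$$N\ge KM_j\ge2^{j/2}KM_{j'}\ge Ca^{-12}KM_{j'},$$
so (4) holds. Couple the samples as in Appendix C.3. Proposition 2 then gives risk at most $Ca^2d\le Cd/j$.

**Lower bound.** Put $i=j+10\le2d$. Then
$$
H_i\ge\frac{d(d-1)}{(d+i)(d+i-1)}M_i\ge\frac{M_i}{15}\ge\frac{(3/2)^9}{15}M_{j+1}\ge\frac{2N}K ,
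$$
and $\lambda_i\le4i\le44j$. Apply (10) at degree $i$ with $n=2KH_i$. ∎

### D.3 Proof of Theorem 4

We first reduce the latent dimension.

**Lemma 8.** *Let $F$ satisfy the assumptions of Theorem 4. Put $D=\lceil\eta^{-4}d\rceil$ and $\Lambda=C\sqrt{\log(1/\eta)}$. There is a $\Lambda$-Lipschitz map $G:\mathbb R^D\to\mathbb R^n$ with $\|G\|\le\sqrt d$ and*
$$W_2\big(F_\#\mathcal N(0,I_L),\ G_\#\mathcal N(0,I_D)\big)\le C\Lambda r .$$

*Proof.* Let $S$ be the set of centers of a cover at radius $r$, projected into the ball of radius $\sqrt d$. Then $b=\log|S|\le d\log(3/\eta)$. Let $Q(z)$ be a point of $S$ nearest to $F(z)$, and let $\nu=Q_\#\mathcal N(0,I_L)$.

Put $\theta=r/\sqrt D\in[\eta^3/2,\eta^3]$, and let $\mathcal T$ be a maximal $\theta$-separated subset of $S^{D-1}$. Let $v$ be a uniform unit vector rounded to $\mathcal T$. Let $\Gamma$ be a standard Gaussian $L\times D$ matrix, and let $\nu_\Gamma$ be the law of $Q(\Gamma v)$ given $\Gamma$.

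**The law is preserved.** Take an independent copy $v'$ of $v$, and put $\rho=\langle v,v'\rangle$. Given $v$ and $v'$, the vectors $\Gamma v$ and $\Gamma v'$ are $\rho$-correlated standard Gaussians. By (F7) and Hölder's inequality, with sums over the support of $\nu$,
$$
\mathbb E\sum_y\frac{\nu_\Gamma(y)^2}{\nu(y)}\le\mathbb E\sum_y\nu(y)^{\frac{1-|\rho|}{1+|\rho|}}\le\mathbb Ee^{2b|\rho|}\le2e^{4b\theta+2b^2/D}\le e^{Cr^2}.
$$
The third inequality uses that a coordinate of a uniform unit vector is subgaussian with variance proxy $1/D$. Jensen's inequality now gives $\mathbb E\,\mathrm{KL}(\nu_\Gamma\|\nu)\le Cr^2$. Since $\|Q(z)-Q(z')\|\le\|z-z'\|+2r$, the lifting argument of Lemma 1(b) shows that $W_2(\nu_\Gamma,\nu)\le Cr$ with probability at least $3/4$.

**The restriction is Lipschitz.** Fix a unit vector $w\in\mathbb R^n$ and points $v,v'\in\mathcal T$. The vectors $\Gamma(v+v')$ and $\Gamma(v-v')$ are independent. Given the first, $\langle w,F(\Gamma v)-F(\Gamma v')\rangle$ is an odd 1-Lipschitz function of the second. By (F1), it is centered and $\|v-v'\|$-subgaussian.

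Take a union bound over all pairs in $\mathcal T$ and all directions $w$ joining two points of $S$. With probability at least $3/4$, all $v,v'\in\mathcal T$ satisfy
$$
\|Q(\Gamma v)-Q(\Gamma v')\|\le2r+C\sqrt{D\log(1/\eta)}\,\|v-v'\| .
$$

Fix a matrix $\Gamma$ for which both events hold. Distinct points of $\sqrt D\,\mathcal T$ are at least $r$ apart, so $\sqrt Dv\mapsto Q(\Gamma v)$ is $\Lambda$-Lipschitz. Extend it by (F5) and project onto the ball of radius $\sqrt d$ to obtain $G$. The law of $\sqrt Dv$ is within $\sqrt2+r$ of $\mathcal N(0,I_D)$, and $\nu$ is within $r$ of $F_\#\mathcal N(0,I_L)$. The triangle inequality proves the lemma. ∎

*Proof of Theorem 4.* Take $\eta=c\varepsilon^{2/3}\ge d^{-1/2}$, and divide the samples by $\Lambda$. By Lemma 8, each component is now within $C_1r$ of the law of a generator on $\mathbb R^D$, for an absolute constant $C_1\ge1$.

Work in latent dimension $D$. Put $a=C_1r/\sqrt D\asymp\eta^3$, which lies in $[D^{-1/2},1/14]$, and $j=\lceil a^{-2}\rceil$. By (5) and Proposition 1, each component is within $5a\sqrt D$ of the law of a chart in $\mathcal G(V_j,a)$. So (2) holds at resolution $7a$.

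Proposition 2 needs at most $Ca^{-12}K(D+1)^j$ samples. This is at most $Kd^{C\varepsilon^{-4}}$, because $D\le2d^3$ and $j\le C\varepsilon^{-4}$. After rescaling, the risk is at most $C\Lambda^2r^2\le C\eta^2\log(1/\eta)\,d\le\varepsilon d$. ∎

## E Auxiliary Results

The following facts are standard. See Vershynin (2018) for Gaussian concentration, (F2) and (F3), and Villani (2009) for (F6).

**(F1) Gaussian transport and concentration.** Every law $\nu$ on $\mathbb R^d$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996). Every $\Lambda$-Lipschitz function $f$ satisfies $\gamma(|f-\gamma(f)|>t)\le2e^{-t^2/(2\Lambda^2)}$. Both statements hold in every dimension.

**(F2) Volume bound.** For any seminorm on $\mathbb R^M$, a $t$-separated subset of its ball of radius $R$ has at most $(1+2R/t)^M$ points.

**(F3) Johnson–Lindenstrauss lemma.** Let $\zeta\in(0,1)$ and $n'\ge C\zeta^{-2}\log(2M)$. A matrix with $n'$ rows and independent $\mathcal N(0,1/n')$ entries preserves the norms of $M$ given vectors within a factor $1\pm\zeta$, with probability at least $3/4$.

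**(F4) Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^M$, and let $g$ be standard Gaussian. A subset of the Euclidean ball of radius $R$ that is $t$-separated in $\|\cdot\|_*$ has log-cardinality at most $C(R\,\mathbb E\|g\|_*/t)^2$.

**(F5) Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**(F6) Kantorovich duality.** Let $\mu,\nu$ be laws on compact metric spaces, and let $\mathsf c$ be a continuous cost with values in $[0,b]$. The optimal transport cost is attained, and equals $\mu(f)+\nu(g)$ for a pair with $f(x)=\min_y[\mathsf c(x,y)-g(y)]$ and $g(y)=\min_x[\mathsf c(x,y)-f(x)]$. These functions inherit the Lipschitz constants of $\mathsf c$, and can be shifted so that $0\le g\le b$.

**(F7) Gaussian hypercontractivity.** If $z,z'$ are $\rho$-correlated standard Gaussian vectors and $A$ is measurable, then $\mathbb P(z\in A,\ z'\in A)\le\mathbb P(z\in A)^{2/(1+|\rho|)}$.
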